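# INFEASIBLE CENTRAL PATHS AND FULL NEWTON-STEPS BEYOND SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Infeasible Full Newton-step Interior-Point Method (IFNS-IPM) for Linear Complementarity Problems (LCP) follows the centers of a family of perturbed problems. We show that these centers exist and are unique for every feasible right-hand side exactly when the matrix is a $P_0$-matrix in Eaves' class $L$. For every feasible LCP with such a matrix and almost every positive starting point, full Newton-steps with a small constant barrier parameter stay near the path through that point and converge R-linearly to a solution. No centering steps, strict feasibility or nondegeneracy are needed. The parameter depends on the instance and the starting point, so the resulting $O(\log\frac1\varepsilon)$ iteration bound is not a polynomial-time bound. For every other matrix, there are a feasible LCP and an open set of starting points from which short full Newton-steps cannot stay near the path.

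## 1. INTRODUCTION

For $M\in R^{n\times n}$ and $q\in R^n$, the Linear Complementarity Problem (LCP) asks for a pair $z=(x,s)$ with

$$(P)\qquad s=Mx+q,\quad xs=0,\quad (x,s)\ge 0. \tag{1.1}$$

Products, quotients and powers of vectors are component-wise, and $e$ is the all-one vector. The problem is *feasible* if $s=Mx+q$ has a nonnegative solution, and *strictly feasible* if it has a positive one.

Lešaja, Drummer and Miletić [10], extending a method of Roos [14], solve monotone LCPs with an Infeasible Full Newton-step Interior-Point Method (IFNS-IPM). They embed $(P)$ in a family of strictly feasible problems $(P_\nu)$ and follow the $\mu$-centers of these problems, reducing $\nu$ and $\mu$ by the same constant factor at each iteration. The family can be written down for any matrix. We ask for exactly which matrices its centers exist, and for which matrices full Newton-steps can follow them.

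The known answers are sufficient conditions. Kojima et al. [8, 9] obtain paths of centers for $P_0$-matrices, those with nonnegative principal minors, under additional boundedness assumptions; see also [6]. Continuation methods whose paths may have turning points are available for copositive-plus and strictly semimonotone matrices [7].

The complexity theory is built on sufficient matrices, which are the $P_*(\kappa)$-matrices with $\kappa$ finite [9, 17]. Ma, Végh and Vladu [11] recently reduced the dependence on $\kappa$ to a square root. They also showed that a uniform bound on the inverses of the scaled Newton matrices characterizes this class, so the usual analysis ends there. For $P_0\cap R_0$-matrices, Burke and Xu [3] prove global linear convergence of a non-interior method under a nondegeneracy condition.

The exact answer turns out to be a class from the theory of pivoting algorithms. In his study of Lemke's algorithm, Eaves [5] introduced the class $L$ of semimonotone matrices with the following property, where supp denotes the set of indices of nonzero components.

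**(E)** If $0\ne\hat x\ge0$, $\hat s=M\hat x\ge0$ and $\hat x\hat s=0$, then there is a vector $y$ with

$$0\ne y\ge0,\quad M^Ty\le0,\quad \operatorname{supp}y\subseteq\operatorname{supp}\hat x,\quad \operatorname{supp}M^Ty\subseteq\operatorname{supp}\hat s .$$

Since $P_0$-matrices are semimonotone, $P_0\cap L$ consists of the $P_0$-matrices satisfying (E). It contains all sufficient matrices [1]. It contains $P_0\cap R_0$, because $R_0$ means that no such $\hat x$ exists. We will see that it also covers all box-constrained problems with a $P_0$-matrix.

We prove that the centers exist and are unique for all feasible $q$ if and only if $M\in P_0\cap L$. The same class is exactly the one on which, for all feasible $q$ and almost every start, short full Newton-steps stay arbitrarily close to the path. They then reach accuracy $\varepsilon$ in $O(\log\frac1\varepsilon)$ iterations, with a constant that depends on the instance and the start. The solution set may be unbounded and nonconvex. To our knowledge, neither the characterization nor this rate was known. In place of a bound on $\kappa$, we show that the path from a generic start is analytic in $\sqrt\nu$ at $\nu=0$. For sufficient matrices, such analyticity is due to Stoer and Wechs [16].

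Section 2 describes the method. Section 3 contains the analysis, whose main results are Theorems 3.7 and 3.10. Section 4 offers some final remarks.

## 2. INFEASIBLE FULL NEWTON-STEP IPM

Consider the polyhedral cone $K=\{s-Mx:\ (x,s)\ge0\}$. Problem $(P)$ is feasible iff $q\in K$, and strictly feasible iff $q\in\operatorname{int}K$. The dual cone is $K^*=\{y\ge0:\ M^Ty\le0\}$, and

$$p\in\operatorname{int}K\iff y^Tp>0\ \text{ for all nonzero } y\in K^*. \tag{2.1}$$

A *start* is any pair $(x^0,s^0)>0$. We put

$$w=x^0s^0,\qquad d=s^0-Mx^0\in\operatorname{int}K,\qquad r^0=d-q .$$

For $\nu\in(0,1]$, the perturbed problem $(P_\nu)$ is the LCP with right-hand side

$$q+\nu r^0=(1-\nu)q+\nu d. \tag{2.2}$$

If $q\in K$, this vector lies in $\operatorname{int}K$. A *$\mu$-center* of $(P_\nu)$ is a strictly feasible pair with $xs=\mu e$. The *path* of the method is defined by

$$s-Mx-q=\nu r^0,\quad xs=\nu w,\quad (x,s)>0,\qquad \nu\in(0,1]. \tag{2.3}$$

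In [10] the start is $(\rho_pe,\rho_de)$, and (2.3) describes the $\mu$-centers with $\mu=\nu\mu_0$, where $\mu_0=\rho_p\rho_d$. A general start amounts to a change of units. In the variables $x/x^0$ and $s/s^0$ it becomes $(e,e)$, and the path and steps of this section become those of [10] for the rescaled LCP. Thus "almost every start" also means "the start of [10], after almost every positive scaling of rows and columns".

Proximity to the path is measured by

$$\delta=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{\frac{xs}{\nu w}} .$$

**Feasibility step**

For a barrier parameter $\theta\in(0,1)$, the direction $\Delta z=(\Delta x,\Delta s)$ solves

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=(1-\theta)\nu w-xs. \tag{2.4}$$

The full step $z^+=z+\Delta z$ satisfies the linear equation in (2.3) for $\nu_+=(1-\theta)\nu$, and

$$x^+s^+=\nu_+w+\Delta x\Delta s. \tag{2.5}$$

The method of [10] takes centering steps whenever $\delta$ exceeds a threshold $\tau$. As Roos [15] did for linear optimization, we omit them. The resulting algorithm is shown in Figure 1.

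```
Algorithm 2.1  IFNS-IPM without centering steps

Input: accuracy ε; barrier parameter 0 < θ < 1;
       threshold τ > 0; start (x⁰, s⁰) > 0;
begin
  x := x⁰;  s := s⁰;  ν := 1;
  while ν·max{(x⁰)ᵀs⁰, ‖r⁰‖} > ε
    if (2.4) is singular, stop with failure;
    solve (2.4);
    x := x + Δx;  s := s + Δs;  ν := (1 − θ)ν;
    if (x, s) is not positive or δ > τ, stop with failure;
  endwhile
end
```

*Figure 1: IFNS-IPM for LCP*

We call a run *successful* if it never fails when $\varepsilon=0$. A successful run is therefore a run of the method of [10] in which no centering step is ever required.

## 3. ANALYSIS AND COMPLEXITY OF THE ALGORITHM

We use two standard properties of a $P_0$-matrix $M$ [4, Section 3.4]. Every $h\ne0$ has an index $i$ with $h_i\neq0$ and $h_i(Mh)_i\ge0$. Also, $\det(M+\Lambda)>0$ for every positive diagonal matrix $\Lambda$. Conversely, if $\det M_{II}<0$, then $\det(M+\Lambda)<0$ for a suitable $\Lambda$: fix small entries on $I$ and let the others grow.

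We also use three facts about semialgebraic sets [2]:

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- A semialgebraic set of measure zero lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function of $\nu$ equals $c\nu^a(1+o(1))$ as $\nu\downarrow0$, with $c>0$ and $a$ rational.

**Existence of the centers**

Following [8, 9], we study the map

$$\Phi:R^{2n}_{++}\to R^n_{++}\times\operatorname{int}K,\qquad \Phi(x,s)=(xs,\ s-Mx).$$

The first lemma is essentially contained in those works.

**Lemma 3.1** Let $M\in P_0$. If two distinct positive pairs satisfy $\Phi(x,s)=(\omega,p)$ and $\Phi(x',s')=(\omega,p')$, then $(x_i-x_i')(p_i-p_i')<0$ for some $i$. In particular, $\Phi$ is injective. Its Jacobian is nonsingular everywhere.

*Proof:* We have $h=x-x'\neq0$. Take $i$ with $h_i\ne0$ and $h_i(Mh)_i\ge0$. Since $x_is_i=x_i's_i'$, we have $h_i(s_i-s_i')<0$, and so $h_i(p_i-p'_i)<0$. The Jacobian is nonsingular because $M+\operatorname{diag}(s/x)$ is. Q.E.D.

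Condition (E) provides the bound on the iterates that is obtained in [10] from monotonicity.

**Lemma 3.2** Let $M$ satisfy (E), and let $d\in\operatorname{int}K$, $C>0$ and $\nu_k\in(0,1]$. Let $z^k=(x^k,s^k)>0$ be a sequence for which $p^k=s^k-Mx^k$ is bounded and

$$x^ks^k\le C\nu_ke,\qquad p^k-\nu_kd\in K.$$

Then $z^k$ is bounded.

*Proof:* Otherwise, along a subsequence, $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to(\hat x,\hat s)\ge0$. Here $\hat s=M\hat x$, $\hat x\hat s=0$ and $\hat x\ne0$. Take $y$ from (E).

If $y_i>0$, then $x_i^k\to\infty$, so $s_i^k=o(\nu_k)$. If $(M^Ty)_i\neq0$, then $s_i^k\to\infty$, so $x_i^k=o(\nu_k)$. Since $y\in K^*$,

$$\nu_k\,y^Td\le y^Tp^k=y^Ts^k-(M^Ty)^Tx^k=o(\nu_k).$$

This contradicts $y^Td>0$. Q.E.D.

**Theorem 3.3** Let $M\in P_0\cap L$. Then $\Phi$ is an analytic diffeomorphism onto $R^n_{++}\times\operatorname{int}K$. If $(P)$ is feasible, then for every start the system (2.3) has a unique solution for each $\nu\in(0,1]$, and this solution converges to a solution of $(P)$ as $\nu\downarrow0$.

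*Proof:* By Lemma 3.1, $\Phi$ is an analytic diffeomorphism onto an open set. Suppose that $\Phi(z^k)\to(\omega,p)\in R^n_{++}\times\operatorname{int}K$. Lemma 3.2, with $\nu_k=1$ and $p/2$ in place of $d$, applies for large $k$. Hence $z^k$ has a limit point, which is positive because $\omega>0$. The image is thus open and closed in the connected set $R^n_{++}\times\operatorname{int}K$, and equals it.

By (2.2), the path exists and is unique. It is bounded by Lemma 3.2, and it is semialgebraic, so it has a limit. The limit satisfies (1.1). Q.E.D.

The coupling $\mu=\nu\mu_0$ of [10] is the borderline for boundedness. If $(P)$ is feasible but not strictly feasible, then $y^Tq=0$ for some nonzero $y\in K^*$. Every $\mu$-center of $(P_\nu)$ then satisfies $y^Ts-(M^Ty)^Tx=\nu y^Td$. For $y_i>0$ this gives $x_i\ge y_i\mu/(\nu y^Td)$, so the centers diverge if $\mu/\nu\to\infty$. For linear optimization, such limiting behavior is studied in [13].

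**The path near its end**

Until the end of Theorem 3.7 we fix $M\in P_0\cap L$ and $q\in K$. For $u>0$, put

$$z(\nu,u)=\Phi^{-1}(\nu wu,\ q+\nu r^0).$$

The path is $z(\nu,e)$, and a positive iterate equals $z(\nu,v^2)$. We need to control the dependence on $u$ uniformly as $\nu\downarrow0$.

Consider the $(n+2)$-dimensional space

$$V=\{(x,s,\alpha,\beta)\in R^{2n+2}:\ s-Mx=\alpha q+\beta r^0\}.$$

We use its initial subspaces, a standard construction in tropical geometry [12]. Let $a\in R^{2n+2}$, and call the values of its components *levels*. For a level $\ell$, let $V_\ell$ consist of the vectors of $V$ that vanish wherever $a_j>\ell$. Let $\pi_\ell$ set to zero all components with $a_j\ne\ell$, and define

$$W(a)=\bigoplus_\ell\pi_\ell V_\ell .$$

The kernel of $\pi_\ell$ on $V_\ell$ is the space of the preceding level, or $\{0\}$ for the lowest level. Hence $\dim W(a)=n+2$, and $V$ has a basis of vectors $b^m\in V_{\ell_m}$ whose projections $\pi_{\ell_m}b^m$ form a basis of $W(a)$.

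The space $W(a)$ depends only on the order relations among the components of $a$, so there are finitely many such spaces. It is closed under multiplication by any vector that is constant on each level.

We call the start *regular* if, for every $a$, the vector $w$ is a regular value of

$$\Psi(x,s,\alpha,\beta)=\frac{xs}{\alpha\beta}$$

restricted to the positive vectors of $W(a)$. As usual, a value that is not attained counts as regular.

**Lemma 3.4** The starts that are not regular lie in the zero set of a nonzero polynomial.

*Proof:* The space $V$ depends on the start only through $d$. Let $Y$ be the set of pairs $(w,d)$ for which $w$ is a critical value of one of the finitely many restrictions of $\Psi$. This set is semialgebraic. By Sard's theorem, each of its sections with $d$ fixed has measure zero, so $Y$ has measure zero. The starts that are not regular form $\Phi^{-1}(Y)$, which is semialgebraic and has measure zero by Theorem 3.3. Q.E.D.

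The next lemma is the core of the analysis. We write $\nu^a$ for the vector with components $\nu^{a_j}$.

**Lemma 3.5** For a regular start there are a vector $a=(a_x,a_s)\in\{0,\frac12,1\}^{2n}$ with $a_x+a_s=e$, a box $U=\{u:\|u-e\|_\infty\le\eta\}$ with $0<\eta\le\frac12$, and a positive analytic map $\zeta$ on a neighborhood of $[0,1]\times U$ such that

$$z(\nu,u)=\nu^a\,\zeta(\sqrt\nu,u),\qquad \nu\in(0,1],\ u\in U. \tag{3.1}$$

Moreover, let $T=\{i:(a_x)_i=\frac12\}$. If $a_j\ne\frac12$, then $\zeta_j(0,u)$ does not depend on $u_T$.

*Proof:* The curve $\tilde z(\nu)=(z(\nu,e),1,\nu)$ lies in $V$ and is positive and semialgebraic. Hence $\nu^{-a}\tilde z(\nu)\to c>0$ for some $a\in R^{2n+2}$, and

$$a_x+a_s=e,\quad a_\alpha=0,\quad a_\beta=1,\qquad c_xc_s=w,\quad c_\alpha=c_\beta=1 .$$

Let $B(\nu)$ be the matrix with columns $\nu^{\ell_m}\nu^{-a}b^m$. For $\nu>0$ its columns span $\nu^{-a}V$. Only nonnegative powers of $\nu$ occur in it, and the columns of $B(0)$ form a basis of $W(a)$. Write $\nu^{-a}\tilde z(\nu)=B(\nu)\xi(\nu)$. Since $B(0)$ has full column rank, $\xi(\nu)$ converges to some $\xi^0$. Therefore $c=B(0)\xi^0\in W(a)$, and $\Psi(c)=w$.

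By regularity, the kernel $N\subseteq W(a)$ of the derivative of $\Psi$ at $c$ has dimension two. A vector $fc\in W(a)$ belongs to $N$ iff

$$f_x+f_s=(f_\alpha+f_\beta)e.$$

Put $\bar a=a-\frac12e$. Then $\bar a_x=-\bar a_s$ and $\bar a_\alpha=-\bar a_\beta$, so the three vectors $c$, $\bar ac$ and $\bar a^3c$ lie in $N$. The last two components of $c$ and $\bar ac$ are $(1,1)$ and $(-\frac12,\frac12)$. These two vectors therefore span $N$, and *a vector of $N$ is determined by its last two components*. Comparing these components gives $\bar a^3c=\frac14\bar ac$. Thus every $a_j$ is $0$, $\frac12$ or $1$.

It follows that $B(t^2)$, for $t\ge0$, is a polynomial in $t$. Consider the $n+2$ equations

$$\zeta_x\zeta_s=wu,\quad \zeta_\alpha=\zeta_\beta=1,\qquad\text{where }\zeta=B(t^2)\xi, \tag{3.2}$$

in the unknown $\xi\in R^{n+2}$. They hold at $(t,u,\xi)=(0,e,\xi^0)$. If $\xi'$ is in the kernel of their Jacobian there, then $B(0)\xi'$ is a vector of $N$ whose last two components vanish, so $\xi'=0$. The implicit function theorem gives a locally unique, positive, analytic solution $\zeta(t,u)$ near $(0,e)$.

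For $t>0$, the vector $t^{2a}\zeta(t,u)$ lies in $V$, ends in $(1,t^2)$, and has products $t^2wu$. By injectivity of $\Phi$, it equals $(z(t^2,u),1,t^2)$. Dropping the last two components gives (3.1) for small $\nu$ and a small box $U$. For the remaining $\nu$, we take (3.1) as the definition of $\zeta$, which is analytic by Theorem 3.3.

Finally, let $u,u'\in U$ agree outside $T$. Take the components of level $\frac12$ from $\zeta(0,u')$ and all others from $\zeta(0,u)$. The resulting vector lies in $W(a)$ and solves (3.2) for $(0,u')$. If $U$ is small enough, it equals $\zeta(0,u')$ by local uniqueness. This proves the last claim. Q.E.D.

By (3.1) and compactness of $[0,1]\times U$, there is a constant $\Gamma\ge1$ such that, for all $j$,

$$\left|\nu\frac{\partial\log z_j}{\partial\nu}\right|\le\Gamma,\qquad \sum_{i}\left|\frac{\partial\log z_j}{\partial u_i}\right|\le\Gamma\qquad\text{on }(0,1]\times U. \tag{3.3}$$

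This estimate can fail at exceptional starts. Take

$$M=\begin{pmatrix}0&0\\-1&1\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\end{pmatrix}.$$

In (E), $\hat x$ must be a positive multiple of $e$, and $y=(1,0)^T$ is suitable, so $M\in P_0\cap L$. The problem is not strictly feasible. Its solutions, $x_1\ge0$ and $x_2=\max\{0,x_1-1\}$, form an unbounded nonconvex set. From the start $(e,e)$ we get $x_2-s_2=u_1-1$ and $x_2s_2=\nu u_2$. Hence $\partial\log x_2/\partial u_1=1/(2\sqrt\nu)$ on the path.

**Feasibility step**

With (3.3) in hand, one step is easy to estimate.

**Lemma 3.6** Let the start be regular and $\theta\le\min\{\eta,1/(12\Gamma^2)\}$. Suppose that $z=z(\nu,u)$ with $\|u-e\|_\infty\le\theta$. Then $\|\Delta z/z\|_\infty\le2\Gamma\theta$, and $z^+=z(\nu_+,u^+)$ with $\|u^+-e\|_\infty\le\theta$.

*Proof:* Differentiating the equations that define $z(\nu,u)$ shows that the unique solution of (2.4) is

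$$\Delta z=-\theta\nu\frac{\partial z}{\partial\nu}+(1-\theta)\frac{\partial z}{\partial u}(e-u).$$

By (3.3), $\|\Delta z/z\|_\infty\le2\Gamma\theta<1$, so $z^+>0$. From (2.5),

$$u^+-e=\frac{u}{1-\theta}\cdot\frac{\Delta x}{x}\cdot\frac{\Delta s}{s}. \tag{3.4}$$

Since $u/(1-\theta)\le3e$, we obtain $\|u^+-e\|_\infty\le12\Gamma^2\theta^2\le\theta$. Q.E.D.

**Theorem 3.7** Let $M\in P_0\cap L$, let $(P)$ be feasible, and let the start be regular, as almost every start is. Let $z^*$ be the solution of $(P)$ at the end of the path. There are constants $\bar\theta,C>0$, depending on $M$, $q$ and the start, such that every run with $\theta\le\min\{\bar\theta,\tau/\sqrt n\}$ is successful and satisfies

$$\|z^k-z^*\|\le C(1-\theta)^{k/2}.$$

For $0<\varepsilon<\max\{(x^0)^Ts^0,\|r^0\|\}$, the algorithm stops after at most

$$\left\lceil\frac1\theta\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\varepsilon}\right\rceil \tag{3.5}$$

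iterations, at a positive pair with $\|s-Mx-q\|\le\varepsilon$ and $x^Ts\le(1+\theta)\varepsilon$.

*Proof:* Take $\bar\theta\le\min\{\eta,1/(12\Gamma^2)\}$. Since $u^0=e$, Lemma 3.6 gives $z^k=z(\nu_k,u^k)$ with $\nu_k=(1-\theta)^k$ and $\|u^k-e\|_\infty\le\theta$. Hence

$$\delta=\tfrac12\big\|(u^k-e)/\sqrt{u^k}\big\|\le\sqrt n\,\theta\le\tau.$$

This proves success, the bound (3.5) and the properties of the final pair.

For convergence, put $t_k=\sqrt{\nu_k}$ and $E_k=\max_{i\notin T}|u_i^k-1|$, with $E_k=0$ if there is no such index. The constants below do not depend on $k$ or $\theta$.

If $a_j>0$, then $z_j^*=0$ and $z_j^k=O(t_k)$. If $a_j=0$, then $z_j^k-z_j^*=\zeta_j(t_k,u^k)-\zeta_j(0,e)$. The last claim of Lemma 3.5 therefore gives

$$\|z^k-z^*\|\le C_1(t_k+E_k). \tag{3.6}$$

For $i\notin T$, one of $x_i,s_i$ has exponent $0$ and is bounded away from zero. By (3.6), its relative change in one step is $O(t_k+E_k+E_{k+1})$. The relative change of the other is at most $2\Gamma\theta$. Thus (3.4) yields

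$$E_{k+1}\le C_2\theta\,(t_k+E_k+E_{k+1}).$$

Reduce $\bar\theta$ so that $C_2\bar\theta\le\frac14$. Then $E_{k+1}\le(t_k+E_k)/3$. Since $E_0=0$ and $\frac23t_k\le t_{k+1}$, induction gives $E_k\le t_k$. Now (3.6) completes the proof. Q.E.D.

The value $\bar\theta$ need not be known. One can begin with $\theta=\frac12$ and restart with $\theta$ halved after each failure. The bounds (3.5) for the successive runs grow geometrically, so the total number of iterations is still $O(\log\frac1\varepsilon)$.

**Matrices outside the class**

There are two obstructions. Without (E), an open set of centers is missing. Without the $P_0$-property, the path can turn back.

**Lemma 3.8** Let $M\in P_0$ violate (E). Then there is $p'\in\operatorname{int}K$ such that $(e,p')$ is not in the closure of the image of $\Phi$.

*Proof:* Let $(\hat x,\hat s)$ violate (E). Put $I=\operatorname{supp}\hat x\neq\emptyset$ and $J=\operatorname{supp}\hat s$, and let $Z$ contain the remaining indices. Let $\bar x$ and $\bar s$ be the indicator vectors of $I\cup Z$ and $J\cup Z$, and put $\bar p=\bar s-M\bar x$. For nonzero $y\in K^*$,

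$$y^T\bar p=\sum_{i\notin I}y_i-\sum_{i\notin J}(M^Ty)_i>0,$$

because equality would make $y$ a vector as in (E). So $\bar p\in\operatorname{int}K$ by (2.1). Obtain $p'$ from $\bar p$ by subtracting $\gamma$ on $I$ and adding $\gamma$ on $J$, where $\gamma>0$ is so small that $p'\in\operatorname{int}K$.

For $(\omega,p)$ near $(e,p')$ and large $\lambda$, define

$$x_I^\lambda=e+\lambda\hat x_I,\quad s_I^\lambda=\omega_I/x_I^\lambda,\qquad s_J^\lambda=e+\lambda\hat s_J,\quad x_J^\lambda=\omega_J/s_J^\lambda .$$

Choose $(x_Z^\lambda,s_Z^\lambda)$ near $(e,e)$ so that

$$x_Z^\lambda s_Z^\lambda=\omega_Z,\qquad s_Z^\lambda-M_{ZZ}x_Z^\lambda=p_Z+M_{ZI}e+M_{ZJ}x_J^\lambda .$$

This is possible by the inverse function theorem, since $M_{ZZ}\in P_0$ and the right-hand sides are close to $e$ and $e-M_{ZZ}e$.

Let $p^\lambda=s^\lambda-Mx^\lambda$. Since $(M\hat x)_Z=0$, we have $p_Z^\lambda=p_Z$. As $\lambda\to\infty$ and $(\omega,p)\to(e,p')$, the pair $(x^\lambda,s^\lambda)-\lambda(\hat x,\hat s)$ tends to $(\bar x,\bar s)$, so $p^\lambda\to\bar p$. Hence, for all $(\omega,p)$ in a fixed neighborhood of $(e,p')$ and all large $\lambda$,

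$$p_I^\lambda>p_I,\qquad p_J^\lambda<p_J,\qquad p_Z^\lambda=p_Z .$$

Suppose that such a point $(\omega,p)$ equals $\Phi(x,s)$. For large $\lambda$ we have $x_I^\lambda>x_I$ and $x_J^\lambda<x_J$. Then $(x_i^\lambda-x_i)(p_i^\lambda-p_i)\ge0$ for every $i$, contradicting Lemma 3.1. Q.E.D.

**Lemma 3.9** Let $M\notin P_0$.

(1) Some point $(e,p)$ has two preimages under $\Phi$.

(2) There are $q\in K$ and a start $z^0$ such that $(z^0,1)$ is isolated among the solutions $(z,\nu)$ of (2.3).

*Proof:* The function $\det(M+\Lambda)$ takes both signs on positive diagonal matrices. Pass from a matrix where it is negative to one where it is positive by changing one entry at a time. After a small perturbation of the two matrices, none of the $n+1$ determinants in this sequence is zero. Some change, say of entry $m$, reverses the sign.

The determinant is affine in that entry. Hence there is a positive diagonal $\Lambda$ for which $M+\Lambda$ is singular and its $(m,m)$ cofactor is nonzero. Thus $M+\Lambda$ has rank $n-1$, and its adjugate is $hg^T$, where

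$$(M+\Lambda)h=0,\qquad g^T(M+\Lambda)=0,\qquad g_mh_m\ne0 .$$

(1) Solving a quadratic equation in each component, choose $x,x'>0$ with $x-x'=h$ and $xx'=\Lambda^{-1}e$. Then

$$(x^{-1}-Mx)-\big((x')^{-1}-Mx'\big)=-(\Lambda+M)h=0,$$

so $\Phi(x,x^{-1})=\Phi(x',(x')^{-1})$.

(2) For $x^0>0$, put $Q(\xi)=g^T\Lambda(\xi^2/x^0)$. Since $g_mh_m\neq0$, we can choose $x^0$ with $Q(h)\ne0$. Replacing $g$ by $-g$ if necessary, we have $Q(h)>0$. Let $s^0=\Lambda x^0$ and $q=d/2-\gamma g$, where $\gamma>0$ is so small that $q\in K$.

For a solution of (2.3), write $x/\sqrt\nu=x^0+\xi$ and $\sigma=1-\nu\ge0$. Then

$$\frac{w}{x^0+\xi}-M(x^0+\xi)=\frac{\sigma q+(1-\sigma)d}{\sqrt{1-\sigma}} .$$

Expanding at $(\xi,\sigma)=0$ gives

$$-(M+\Lambda)\xi+\Lambda(\xi^2/x^0)+O(\|\xi\|^3)=-\gamma\sigma g+O(\sigma^2), \tag{3.7}$$

and multiplying by $g^T$ gives

$$Q(\xi)+O(\|\xi\|^3)=-\gamma\|g\|^2\sigma\,(1+O(\sigma)). \tag{3.8}$$

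Suppose that a sequence of nonzero solutions $(\xi,\sigma)$ tends to zero. By (3.8), $\sigma=O(\|\xi\|^2)$, so eventually $\xi\ne0$. By (3.7), $(M+\Lambda)\xi=O(\|\xi\|^2)$, so every limit point of $\xi/\|\xi\|$ is $\pm h/\|h\|$. The left-hand side of (3.8) is then eventually positive, while the right-hand side is not. This is a contradiction. Q.E.D.

We can now state the characterization.

**Theorem 3.10** Fix $\rho_p,\rho_d>0$. For any $M\in R^{n\times n}$ the following are equivalent.

(a) $M\in P_0\cap L$.

(b) For every $q\in K$, every start, every $\nu\in(0,1]$ and every $\mu>0$, problem $(P_\nu)$ has exactly one $\mu$-center.

(c) For every $q\in K$ and the start $(\rho_pe,\rho_de)$, system (2.3) has exactly one solution for each $\nu\in(0,1]$.

(d) For every $q\in K$, almost every start and every $\tau>0$, all runs with sufficiently small $\theta$ are successful.

Moreover, if (a) fails, then there are $q\in K$, a nonempty open set of starts and $\tau>0$ such that every run from these starts with $\theta\le\tau$ fails.

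*Proof:* Theorem 3.3 gives (a)⇒(b), and (c) is a special case of (b). Lemma 3.4 and Theorem 3.7 give (a)⇒(d).

Assume from now on that (a) fails. By Lemma 3.8 or Lemma 3.9(1), some $(e,p)$ with $p\in\operatorname{int}K$ has either no preimage or at least two. For the start in (c) and small $\nu$,

$$q=\frac{\sqrt{\nu\mu_0}\,p-\nu d}{1-\nu}\in K. \tag{3.9}$$

For this $q$ and $\nu$, the solutions of (2.3) are the preimages of $(e,p)$ multiplied by $\sqrt{\nu\mu_0}$. So (c) fails.

It remains to prove the final assertion, which implies that (d) fails. Suppose that the assertion is false. Then for every $q\in K$ and every $z^0>0$, there is a sequence of successful runs whose starts tend to $z^0$ and for which $\theta\le\tau\to0$.

First let $M\in P_0$. Take $z^0=(e,e)$, and define $q$ by (3.9) with $\mu_0=1$, a small $\nu=\bar\nu$, and the vector $p=p'$ of Lemma 3.8. Each run has an iterate with $|\nu_k-\bar\nu|\le\theta$. Along the sequence of runs, $\Phi(z^k/\sqrt{\nu_k})\to(e,p')$, contradicting Lemma 3.8.

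Now let $M\notin P_0$, and take $q$ and $z^0$ from Lemma 3.9(2). Along the sequence of runs, $v\to e$ uniformly over all iterates. By (2.4) and (2.5), both the sum and the product of $\Delta x_i/x_i$ and $\Delta s_i/s_i$ tend to zero uniformly. Hence so do these two ratios.

In each run $\nu_k\to0$, so the points $(z^k,\nu_k)$ leave any small ball around $(z^0,1)$, and they do so in steps whose lengths tend to zero along the sequence of runs. For each small $\varrho>0$ we can therefore select iterates whose distances from $(z^0,1)$ tend to $\varrho$. A limit point of these iterates solves (2.3) for the start $z^0$ and has distance $\varrho$ from $(z^0,1)$. This contradicts Lemma 3.9(2). Q.E.D.

For a $P_0$-matrix that violates (E), centering steps would not help in this example. When $\tau$ is small, the neighborhood $\delta\le\tau$ is empty for $\nu$ near $\bar\nu$.

**Consequences**

The first consequence shows how far the class extends beyond sufficient matrices.

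**Corollary 3.11** Let $A$ be any $P_0$-matrix, $b$ any vector and $h>0$. The variational inequality for $x\mapsto Ax+b$ on the box $0\le x\le h$ is the LCP with

$$M=\begin{pmatrix}A&I\\-I&0\end{pmatrix},\qquad q=\begin{pmatrix}b\\h\end{pmatrix}.$$

This LCP is feasible and $M\in P_0\cap L$, so Theorem 3.7 applies to it from almost every start.

*Proof:* A feasible point is obtained by taking the first block of variables zero and the second large. For positive diagonal $\Lambda_1,\Lambda_2$,

$$\det\big(M+\operatorname{diag}(\Lambda_1,\Lambda_2)\big)=\det\Lambda_2\cdot\det(A+\Lambda_1+\Lambda_2^{-1})>0,$$

so $M\in P_0$. If $\hat x\ge0$ and $M\hat x\ge0$, then the first block of $\hat x$ vanishes. Consequently $M^T\hat x=-M\hat x$, and $y=\hat x$ satisfies (E). Q.E.D.

The next result shows that $\theta$ cannot depend on the matrix alone once the matrix is not sufficient.

**Proposition 3.12** Suppose that $M\in P_0$ is not sufficient, and let $\theta\in(0,1)$. There are $q$ and a strictly feasible start with $e\le x^0s^0\le4e$ such that the first step leaves the nonnegative orthant. The same holds for all nearby starts.

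*Proof:* By [11, Theorem 1.1], $M$ is sufficient iff the matrices $I+DMD$, with $D$ positive diagonal, are nonsingular and have uniformly bounded inverses. For $M\in P_0$ they are nonsingular, so here the inverses are unbounded. Hence there are $D$ and $b$, with $b$ equal to $e$ or to $e$ plus a coordinate vector, such that $\theta\|(I+DMD)^{-1}b\|_\infty>2$.

Take $x^0=Db$, $s^0=D^{-1}b$ and $q=s^0-Mx^0$. Then (2.4) gives $\Delta x=-\theta D(I+DMD)^{-1}b$, so $|\Delta x_i/x_i^0|>1$ for some $i$. Since $\Delta x_i/x_i^0+\Delta s_i/s_i^0=-\theta$, one of these ratios is less than $-1$. This persists for nearby starts by continuity. Q.E.D.

**Corollary 3.13** Deciding whether a rational matrix has the properties in Theorem 3.10 is coNP-complete.

*Proof:* By [11, Theorem 1.3], recognizing any class that contains the $P$-matrices and is contained in $P_0$ is coNP-hard. This applies to $P_0\cap L$. Non-membership is certified by a negative principal minor, or by the supports of a pair violating (E). The latter certificate can be checked by solving two linear programs. Q.E.D.

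## 4. CONCLUDING REMARKS

The family of central paths behind the IFNS-IPM is well defined for all feasible right-hand sides exactly when $M\in P_0\cap L$. The same condition decides whether short full Newton-steps can follow the path closely from almost every start. The $P_0$-property prevents the path from turning back. Eaves' condition, introduced to interpret the rays of Lemke's algorithm, prevents it from escaping to infinity.

On this class the method needs only feasibility of the LCP and a generic start, which an arbitrarily small random perturbation provides with probability one. There are two limitations. We give no lower bound on $\bar\theta$ in terms of the input size, so (3.5) is not a polynomial-time bound. Also, from an exceptional start we have proved convergence of the path but not of the iterates, and the start $(\rho_pe,\rho_de)$ can be exceptional.

Further work could settle the behavior of the iterates from exceptional starts, estimate $\bar\theta$ for structured subclasses such as box-constrained problems, and look for an analogue of (E) over symmetric cones.
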